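# Surrogate Likelihoods Need Not Be Accurate: Near-Optimal Rates for Variational Annealed Importance Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Surrogate likelihood differentiable annealed importance sampling (SL-DAIS) scales Hamiltonian variational inference to large datasets by letting a cheap surrogate drive the dynamics. Its existing guarantee, for linear regression, bounds the variational gap after $K$ steps by $O(K^{-1/2})$ plus a surrogate error that does not decay. We show that a suitable schedule removes the second term and improves the first. For linear regression, a generic quadratic surrogate attains a gap of $O(1/K)$, however inaccurate it is. For smooth posteriors that need not be log-concave, a generic non-quadratic surrogate attains $1/K$ up to logarithmic factors. For linear and logistic regression, a surrogate made from one data point suffices. We also prove a lower bound of order $1/K$ that holds for every schedule, even with the exact likelihood.

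## 1 Introduction

Bayesian inference on large datasets is limited by the cost of evaluating the likelihood. Variational methods control this cost with mini-batches, but a fixed parametric family leaves a bias. Differentiable annealed importance sampling, or DAIS (Geffner & Domke, 2021; Zhang et al., 2021), reduces the bias by appending $K$ uncorrected Hamiltonian steps to a base distribution. Each step needs a gradient over the whole dataset.

Jankowiak & Phan (2022) proposed SL-DAIS, which takes these gradients from a surrogate log likelihood and uses the true likelihood only in the objective. Their main result splits the variational gap for linear regression into two parts. One decays like $K^{-1/2}$. The other measures the error of the surrogate and is independent of $K$. Later theory has concentrated on making the surrogate accurate.

In this work we keep the surrogate fixed and tune three scalars per step: the step size, the inverse temperature and the momentum refreshment. We prove three results.

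1. For linear regression the gap can be made $O(1/K)$, with no surrogate term. The temperatures remain equally spaced and the step sizes obey any prescribed cap (Proposition 1).
2. For general smooth posteriors the gap can be made $O((\log K)^q/K)$, again with no surrogate term. Here the temperatures need not be monotone and the step sizes are not capped (Proposition 2).
3. No schedule or surrogate does better than order $1/K$ when the prior and posterior have different entropies (Proposition 3).

These results describe the optimum of the variational objective. They do not assert that gradient ascent finds it.

## 2 Problem setting

The latent variable $z\in\mathbb R^D$ has prior $p=\mathcal N(\mu_0,\Lambda_0^{-1})$. The dataset $\mathcal D$ has log likelihood $\Psi_{\rm L}$, and the posterior is $\pi=p\,e^{\Psi_{\rm L}}/p(\mathcal D)$. We fix a surrogate log likelihood $\hat\Psi$ and a mass matrix $M$. As in the analysis of Jankowiak & Phan, the base distribution is the prior.

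**Assumption 1.** The function $\Psi_{\rm L}$ is smooth and bounded above, and it and each of its derivatives grow at most polynomially. The gradient $\nabla\hat\Psi$ is Lipschitz. The eigenvalues $\lambda_1,\dots,\lambda_D$ of $M^{-1}\Lambda_0$ are distinct.

This assumption is in force throughout. It allows linear, logistic, probit and Student's $t$ regression, and it allows multimodal posteriors. It imposes no relation between $\hat\Psi$ and $\Psi_{\rm L}$.

An affine change of variables, which leaves the gap unchanged, gives
$$M=I,\qquad p=\mathcal N(0,\Lambda^{-1}),\qquad \Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_D).$$
We work in these *normal coordinates*. We write $w=(z,v)$ for position and momentum, and $\odot$ for the coordinatewise product. The constants $C,q>0$ may change from line to line. They may depend on the model, the surrogate, the mass matrix and the step size cap, but not on the number of steps.

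## 3 Background

### 3.1 SL-DAIS

A *schedule* consists of step sizes $\eta_k>0$, inverse temperatures $\beta_k\in(0,1]$ with $\beta_K=1$, and refreshment parameters $\gamma_k\in[0,1)$. The original algorithm uses a common $\gamma$ and increasing $\beta_k$. Starting from $z_0\sim p$ and $v_0\sim\mathcal N(0,I)$, step $k$ is
$$
\begin{aligned}
\hat z_k&=z_{k-1}+\tfrac{\eta_k}{2}v_{k-1}, &
\hat v_k&=v_{k-1}+\eta_k\big(-\Lambda\hat z_k+\beta_k\nabla\hat\Psi(\hat z_k)\big),\\
z_k&=\hat z_k+\tfrac{\eta_k}{2}\hat v_k, &
v_k&=\gamma_k\hat v_k+\sqrt{1-\gamma_k^2}\,\varepsilon_k ,
\end{aligned}
$$
with independent $\varepsilon_k\sim\mathcal N(0,I)$. The variational gap $\log p(\mathcal D)-\mathcal L_{\text{SL-DAIS}}$ equals
$$
\mathrm{Gap}=\mathbb E\Big[\log p(z_0)-\log\pi(z_K)+\tfrac12\sum_{k=1}^K\big(|\hat v_k|^2-|v_{k-1}|^2\big)\Big].\tag{1}
$$
Estimating $\Psi_{\rm L}(z_K)$ from a mini-batch does not change this expectation. The law $q_K$ of $z_K$ satisfies $\mathrm{KL}(q_K\|\pi)\le\mathrm{Gap}$, so our upper bounds also control the posterior approximation.

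### 3.2 The existing bound

For linear regression, suppose that the constant and linear coefficients of $\nabla\hat\Psi$ have errors $\delta a$ and $\delta B$, and let $\Lambda_{\rm post}$ be the posterior precision. Take $\gamma=0$, $\beta_k=k/K$ and $\eta\sim K^{-1/4}$. Proposition 3 of Jankowiak & Phan (2022) states that
$$
\mathrm{Gap}\le O(K^{-1/2})+\big|\operatorname{Tr}\Lambda_{\rm post}^{-1}\delta B\big|,\tag{2}
$$
up to higher-order terms in $\delta a$ and $\delta B$.

With this schedule an error does persist. Let the surrogate be a weighted subset of the data, with posterior $\hat\pi\propto pe^{\hat\Psi}$. By (1), the gap is $\mathbb E\log(\hat\pi/\pi)(z_K)$ plus the DAIS gap of the surrogate regression. The latter is $O(K^{-1/2})$ by Theorem 1 of Zhang et al. (2021). Hence the Gaussian $q_K$ converges to $\hat\pi$, and $\mathrm{Gap}\to\mathrm{KL}(\hat\pi\|\pi)$. Removing the surrogate error therefore requires a different schedule.

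## 4 Steering SL-DAIS

We use the schedule to transport the prior to the true posterior. No mixing property of the chain is needed.

### 4.1 Blocks of steps

The iterates are continuous in the schedule and grow at most linearly in the Gaussian inputs, locally uniformly in the schedule. By dominated convergence, (1) is continuous on the set $\eta_k\ge0$, $\beta_k,\gamma_k\in[0,1]$. We may therefore use boundary values in a construction and perturb them at the end. We call a step with $\eta_k=0$ *idle*.

Divide the steps into $n$ blocks. Set $\gamma_k=0$ at the end of each block and $\gamma_k=1$ elsewhere. Block $j$ then draws a fresh momentum and applies a volume-preserving map $\Phi_j$ of $\mathbb R^{2D}$. The kinetic terms telescope within a block. So (1) holds with blocks in place of steps, and the gap depends only on $\Phi_0,\dots,\Phi_{n-1}$.

### 4.2 Following a path on average

We first fix a path from the prior to the posterior.

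**Lemma 1.** There are probability densities $\pi_t=e^{-V_t}\le Cp$ and vector fields $u_t$, for $t\in[0,1]$, such that $\pi_0=p$, $\pi_1=\pi$ and
$$\partial_tV_t+u_t\cdot\nabla V_t-\operatorname{div}u_t=0.\tag{3}$$
The functions $V_t$ and $u_t$, and each of their derivatives in $(t,z)$, are bounded by polynomials in $|z|$ uniformly in $t$. For linear regression, $u_t$ is affine.

Set $\delta=1/n$ and $t_j=j\delta$. Let $R=1+C_1\sqrt{\log n}$, with $C_1$ large enough that $\pi_t(|z|\ge R)\le Cn^{-3}$ for all $t$. The next lemma shows that the blocks only have to follow $u_t$ on average, and only within radius $R$.

**Lemma 2.** Let $1\le W\le\sqrt n$. Let $\Phi_0,\dots,\Phi_{n-1}$ be independent random volume-preserving homeomorphisms, and write $\Phi_j(z,v)=(z+\Delta z,v+\Delta v)$. Suppose that for each $j$, with expectations over $\Phi_j$ and an independent $v\sim\mathcal N(0,I)$:

- (a) $|\Phi_j(w)-w|\le\delta W(1+|w|)$ for all $w$;
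- (b) $|\mathbb E\Delta z|\le C_0\delta(W+|z|)$ for all $z$;
- (c) for all $|z|<R$,
$$|\mathbb E\Delta z-\delta u_{t_j}(z)|+\big|\mathbb E[v\cdot\Delta v]+\delta\operatorname{div}u_{t_j}(z)\big|\le\delta^2W^2(1+|z|).$$

Then some realization of the maps has $\mathrm{Gap}\le CW^q/n$. The constants depend on $C_0$ but not on $W$ or $n$.

The randomization is only a proof device, and the resulting schedule is deterministic. Lemmas 1 and 2 are proved in Secs. A.1 and A.2.

### 4.3 What step sizes can do

At $\beta=0$, a leapfrog step is a linear map $L(\eta)$. It acts on the $i$th *mode* $(z_i,v_i)$ by
$$
L_i(\eta)=\begin{pmatrix}1-\eta^2\lambda_i/2&\eta-\eta^3\lambda_i/4\\-\eta\lambda_i&1-\eta^2\lambda_i/2\end{pmatrix}.
$$
Thus $L(\eta)$ belongs to $G=\mathrm{SL}_2(\mathbb R)^D$. We call $(\eta_1,\dots,\eta_m)$ a *word*, with product $L(\eta_m)\cdots L(\eta_1)$.

**Lemma 3.**

- (i) For every $\eta_{\max}>0$, each $S\in G$ is the product of a word with entries in $(0,\eta_{\max})$ at which the product map is a submersion.
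- (ii) There is an $m_0$ such that each $S\in G$ is the product of a word with at most $m_0$ positive entries.

See Sec. A.3 for the proof. The lemma lets us change coordinates in each mode before evaluating the surrogate and change back afterwards. One surrogate therefore supplies a large family of forces.

## 5 Convergence analysis

### 5.1 Linear regression

**Proposition 1.** Consider linear regression with $\nabla\hat\Psi(z)=\hat a-\hat Bz$. Suppose that $\hat a_i\ne0$ for all $i$ and $\hat B_{ij}\ne0$ for all $i\ne j$. Fix $\eta_{\max}>0$ and let $\beta_k=k/K$. For every $K$ there are $\eta_k\in(0,\eta_{\max})$ and $\gamma_k\in[0,1)$ such that
$$\log p(\mathcal D)-\mathcal L_{\text{SL-DAIS}}\le C/K.$$

The model, base distribution and temperatures are those of (2). The errors $\delta a$ and $\delta B$ may be arbitrarily large, and no terms have been dropped. The proof is in Sec. A.4.

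### 5.2 General posteriors

The *spectrum* of a polynomially bounded function is the support of its distributional Fourier transform.

**Proposition 2.** Suppose that $\nabla\hat\Psi(0)$ has no zero coordinate, and that the spectrum of $\hat\Psi$ contains a point with no zero coordinate. For every $K\ge2$ there is a schedule such that
$$\log p(\mathcal D)-\mathcal L_{\text{SL-DAIS}}\le C(\log K)^q/K.$$

The proof is in Secs. A.5 and A.6. Some condition on the surrogate is necessary: a quadratic $\hat\Psi$ makes $q_K$ Gaussian, and an even $\hat\Psi$ makes it symmetric.

The conditions in both propositions are generic. Suppose that the gradient of the surrogate at the prior mean is nonzero. If the surrogate is not quadratic, Proposition 2 applies for almost every mass matrix. If it is quadratic and its Hessian is not a multiple of $\Lambda_0$, the same is true of Proposition 1. We verify both claims in Sec. A.8.

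For a concrete example, let $\Lambda_0$ and $M$ be diagonal. Take the RAND surrogate of Jankowiak & Phan with a single data point $(\tilde y,\tilde x)$ and any fixed positive weight, and suppose that $\tilde x$ has no zero entry. Proposition 1 applies to linear regression if $\tilde y\ne\tilde x\cdot\mu_0$. Proposition 2 applies to logistic regression, because the gradient and every nonzero point of the spectrum are nonzero multiples of $\tilde x$.

A common refreshment parameter is enough to remove the surrogate error, although we then claim no rate.

**Corollary 1.** In Propositions 1 and 2, the infimum of the gap over schedules with $\gamma_1=\dots=\gamma_K$ tends to zero as $K\to\infty$. In Proposition 1, the temperatures can be taken increasing, though no longer equally spaced.

### 5.3 A lower bound

Let $h$ denote differential entropy.

**Proposition 3.** For every sequence of schedules, and every sequence of surrogates with Lipschitz gradients,
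$$\liminf_{K\to\infty}K\cdot\mathrm{Gap}\ge\frac{(h(p)-h(\pi))^2}{D}.$$

See Sec. A.7 for the proof. For linear regression, $h(p)-h(\pi)=\frac12\log\det(\Lambda_0^{-1}\Lambda_{\rm post})$, which is positive unless all covariates vanish. The optimal gap in Proposition 1 is therefore $\Theta(1/K)$. Proposition 2 is optimal up to logarithms whenever the two entropies differ.

## 6 Related work

The closest results are (2) and the $O(K^{-1/2})$ rate of Zhang et al. (2021) for exact gradients. A gap of order $1/K$ is known for annealed importance sampling (Neal, 2001) with perfect transitions (Grosse et al., 2013; Zenn & Bamler, 2024). Patel et al. (2026) obtain it for geometrically ergodic kernels that leave the true tempered targets invariant. Guo et al. (2025) give complexity bounds for Langevin annealing with exact gradients. These results use the true likelihood in the transitions.

Coreset theory shows that a sufficiently large reweighted subsample gives a posterior close to the true one (Chen et al., 2022; Naik et al., 2022; Campbell, 2024). Our results require no such closeness. To our knowledge, no earlier bound for SL-DAIS vanishes for a fixed inaccurate surrogate.

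The proofs draw on several known ideas. The cancellation (3) is the principle of escorted free energy estimation (Vaikuntanathan & Jarzynski, 2008; see also Vargas et al., 2024). The path in Lemma 1 is the Ornstein–Uhlenbeck flow used for transport by Kim & Milman (2012). Tzen & Raginsky (2019) approximate a related drift by neural networks. Sampling one term of an integral representation is Maurey's method (Barron, 1993). Flows controlled one neuron at a time are studied by Álvarez-López et al. (2024) and Geshkovski & Ruiz-Balet (2026).

Lemma 3(i) follows the controllability arguments of Jurdjevic & Sussmann (1972). Universality of linear operations combined with one nonlinearity is familiar from Lloyd & Braunstein (1999), and Kazandjian et al. (2025) prove approximate controllability for certain mechanical Liouville equations. Proposition 3 is an analogue of the dissipation bounds for stepwise thermalization (Nulton et al., 1985; Lipka-Bartosik & Perarnau-Llobet, 2024).

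## 7 Discussion

The SL-DAIS objective contains the true likelihood, so an optimized schedule can carry information that the surrogate lacks. We have shown that this suffices to reach the best possible rate in $K$, exactly for linear regression and up to logarithms in general.

Our constants are not explicit and may be very large in high dimensions, so an accurate surrogate may still matter at practical values of $K$. It remains open whether Proposition 2 holds without logarithms or with monotone temperatures, and whether such schedules can be learned efficiently.

## A Appendix

Secs. A.1–A.3 prove Lemmas 1–3, and Sec. A.4 treats linear regression. Secs. A.5 and A.6 treat general posteriors. Sec. A.7 proves the lower bound. Sec. A.8 covers genericity and Corollary 1.

### A.1 The path

We prove Lemma 1. Let $\ell=\pi/p$, which is bounded. For $Y\sim p$, put $P_tf(z)=\mathbb Ef(tz+\sqrt{1-t^2}\,Y)$, and define
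$$\pi_t=p\,P_t\ell,\qquad u_t=\Lambda^{-1}\frac{P_t\nabla\ell}{P_t\ell}.$$
Since $P_t$ preserves $p$-expectations, $\pi_t$ is a probability density. It has the required endpoints and satisfies $\pi_t\le Cp$.

Differentiation and Gaussian integration by parts give
$$\nabla P_tf=tP_t\nabla f,\qquad \partial_tP_tf=z\cdot P_t\nabla f-t\operatorname{Tr}(\Lambda^{-1}P_t\nabla^2f).\tag{4}$$
These identities extend continuously to $t=1$. As $\nabla p=-p\Lambda z$, they imply $\partial_t\pi_t+\operatorname{div}(\pi_tu_t)=0$, which is (3).

By (4), the field $u_t$ and all derivatives of $u_t$ and $V_t$ are polynomials in $t$, $z$ and the ratios $P_t\partial^\alpha\ell/P_t\ell$. Jensen's inequality gives
$$P_t\ell(z)\ge\exp(P_t\log\ell(z))\ge\exp\big(-C(1+|z|)^q\big),$$
which also bounds $V_t$. Assumption 1 gives $|\partial^\alpha\ell(x)|\le C(1+|x|)^q\ell(x)$. Splitting the expectation at $|Y|=s$, we obtain
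$$|P_t\partial^\alpha\ell(z)|\le C(1+|z|+s)^qP_t\ell(z)+C(1+|z|)^qe^{-s^2/C}.$$
Choose $s$ polynomial in $|z|$ so that $e^{-s^2/C}\le P_t\ell(z)$. This bounds each ratio by a polynomial.

For linear regression, $\nabla\ell=\ell\,\nabla\Psi_{\rm L}$ and $\nabla\Psi_{\rm L}$ is affine. Tilting the law of $Y$ by $\ell(tz+\sqrt{1-t^2}\,Y)$ gives a Gaussian whose mean is affine in $z$. Hence $u_t$ is affine. ∎

### A.2 The gap of a chain of blocks

We prove Lemma 2. Here $z_j$ denotes the position after $j$ blocks, $v_j$ the fresh momentum, and $w_j=(z_j,v_j)$. Expectations include the random maps. Put
$$H_t(z,v)=V_t(z)+\tfrac12|v|^2,\qquad d_j=H_{t_{j+1}}(\Phi_j(w_j))-H_{t_j}(w_j),\qquad U_j=\sum_{i<j}d_i.$$
By (1), $\mathbb EU_n$ is the average gap over realizations. It suffices to show $\mathbb EU_n\le CW^q\delta$.

**Moments.** Let $F(z)=(W^2+|z|^2)^m$ for an integer $m\ge1$. By (b), $\nabla F\cdot\mathbb E\Delta z\le C_m\delta F$. By (a), $|\Delta z|\le\sqrt\delta\,(1+|w|)$, so the expected second-order Taylor remainder is also at most $C_m\delta F$. Thus $\mathbb EF(z_{j+1})\le(1+C_m\delta)\mathbb EF(z_j)$, and
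$$\max_{j\le n}\mathbb E(1+|z_j|)^{2m}\le C_mW^{2m}.\tag{5}$$

**One block.** Lemma 1, (a) and Taylor's theorem give $|d_j|\le C\delta W(1+|w_j|)^q$ and
$$d_j=\delta\,\partial_tV_{t_j}(z_j)+\nabla V_{t_j}(z_j)\cdot\Delta z+v_j\cdot\Delta v+O\big(\delta^2W^2(1+|w_j|)^q\big).$$
Let $\bar d_j$ be the conditional mean of $d_j$ given everything before $v_j$ and $\Phi_j$ are drawn. If $|z_j|<R$, then (c) and (3) cancel the terms of order $\delta$. Together with (5), this yields
$$\|d_j\|_{L^4}\le C\delta W^q,\qquad \|\bar d_j\mathbf 1_{|z_j|<R}\|_{L^4}\le C\delta^2W^q.\tag{6}$$

**Leaving the ball.** Let $\tau$ be the first $j$ with $|z_j|\ge R$, or $\infty$ if there is none. Write
$$U_{\tau\wedge n}=\sum_{j<n}\mathbf 1_{j<\tau}(d_j-\bar d_j)+\sum_{j<n}\mathbf 1_{j<\tau}\bar d_j.$$
The first sum is a martingale. The inequalities of Burkholder and Minkowski, with (6), give $\|U_{\tau\wedge n}\|_{L^4}\le C\sqrt\delta\,W^q$. Hence $\mathbb P(U_{\tau\wedge n}>1)\le C\delta^2W^q$.

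For $f\ge0$ we have the importance sampling identity
$$\mathbb E[e^{-U_j}f(z_j)]=\int f\,\pi_{t_j}.$$
This follows by induction on $j$: multiplying $e^{-H_{t_j}(w)}$ by $e^{-d_j}$ gives $e^{-H_{t_{j+1}}(\Phi_j(w))}$, and $\Phi_j$ preserves volume. In particular,
$$\mathbb P(|z_j|\ge R,\ U_j\le1)\le e\,\pi_{t_j}(|z|\ge R)\le C\delta^3.$$
A union bound now gives $\mathbb P(\tau\le n)\le C\delta^2W^q$.

**Conclusion.** By (6) and Cauchy–Schwarz,
$$\mathbb EU_n=\sum_{j<n}\mathbb E\bar d_j\le C\delta W^q+\sum_{j<n}\|\bar d_j\|_{L^2}\,\mathbb P(\tau\le n)^{1/2}\le C\delta W^q.\qquad∎$$

### A.3 Control by step sizes

We prove Lemma 3. For (i), decrease $\eta_{\max}$ so that $\eta_{\max}^2\lambda_i<4$ for all $i$. Let $\mathcal S$ be the semigroup of products of words with entries in $(0,\eta_{\max})$, and let $\mathfrak g$ be the Lie algebra of $G$.

**Density.** For these step sizes, $L_i(\eta)$ has determinant one and trace in $(-2,2)$. The closure of the positive powers of $L(\eta)$ is therefore a compact group, which contains $L(\eta)^{-1}$. So $\overline{\mathcal S}$ is a closed subgroup of $G$. Its Lie algebra contains $A(\eta)=L(\eta)^{-1}L'(\eta)$, whose blocks are
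$$A_i(\eta)=\begin{pmatrix}\eta^3\lambda_i^2/4&1-\eta^2\lambda_i/4+\eta^4\lambda_i^2/8\\-\lambda_i-\eta^2\lambda_i^2/2&-\eta^3\lambda_i^2/4\end{pmatrix}.$$
It thus contains every coefficient of this polynomial in $\eta$.

Let $E_i^+$ and $E_i^-$ be the upper and lower off-diagonal matrix units of mode $i$. The constant coefficient is $\sum_i(E_i^+-\lambda_iE_i^-)$. Bracketing with the cubic coefficient multiplies $E_i^\pm$ by $\pm\lambda_i^2/2$. These $2D$ numbers are distinct, so repeated brackets and a Vandermonde argument isolate each $E_i^\pm$. Those matrices generate $\mathfrak g$. Since $G$ is connected, $\overline{\mathcal S}=G$.

**Submersion.** Consider a word with partial products $S_0=I,S_1,\dots,S_m$. After left translation, the image of the differential of the product map is
$$\mathcal V=\operatorname{span}_j\,S_{j-1}^{-1}A(\eta_j)S_{j-1}.$$
Choose a word that maximizes $\dim\mathcal V$. Appending steps cannot enlarge $\mathcal V$, so $\mathcal V$ contains $(SS_m)^{-1}A(\eta)SS_m$ for all $S\in\mathcal S$ and $\eta\in(0,\eta_{\max})$. By density this holds for all $S\in G$. These elements span an ideal containing every $A(\eta)$, and hence $\mathcal V=\mathfrak g$.

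The product map is thus a submersion near this word, and the image of a small neighbourhood is an open set $\mathcal U$. Given $S\in G$, density provides $S'\in\mathcal S\cap S\,\mathcal U^{-1}$. Then $S\in S'\mathcal U$, which proves (i).

**Bounded length.** By (i) and compactness, all elements of $\mathrm{SO}(2)^D$ have words of bounded length. By the singular value decomposition, two matrices in $\mathrm{SL}_2(\mathbb R)$ with the same operator norm differ by a rotation on each side. Hence $L(\eta)^{-1}$ has a word of bounded length, uniformly in $\eta>0$.

Let $Q_i$ be a quarter turn in mode $i$. The matrix $L(\eta)Q_iL(\eta)^{-1}$ is the identity in every other mode. In mode $i$ it equals $L_i(\eta)L_i(\eta)^\top Q_i$, whose norm takes every value in $[1,\infty)$ as $\eta$ ranges over $[0,\infty)$. Adding rotations gives every element supported in mode $i$. Multiplying over the $D$ modes proves (ii). ∎

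### A.4 Linear regression

We prove Proposition 1. Represent affine maps by $(2D+1)\times(2D+1)$ matrices. Let $\mathfrak a$ be the Lie algebra of affine symplectic maps, equipped with a Euclidean norm. Its elements are the fields $(\nabla_vH,-\nabla_zH)$ with $H$ a polynomial of degree at most two.

**Step 1: the moving modes.** For $\beta$ near zero, $\Lambda+\beta\hat B$ has distinct positive eigenvalues. Write it smoothly as $O_\beta\Gamma_\beta O_\beta^\top$, with $\Gamma_\beta$ diagonal, $O_\beta$ orthogonal and $O_0=I$. Put
$$c_\beta=\beta(\Lambda+\beta\hat B)^{-1}\hat a,\qquad T_\beta(z,v)=(c_\beta+O_\beta z,\ O_\beta v).$$
A step at temperature $\beta$ equals $T_\beta L(\eta)T_\beta^{-1}$, where $L$ is formed from $\Gamma_\beta$ in place of $\Lambda$.

The field $Z_\beta=T_\beta^{-1}\partial_\beta T_\beta$ has Hamiltonian
$$\sum_{i<j}\Omega_{ij}(v_iz_j-v_jz_i)+\sum_ir_iv_i,\qquad \Omega=O_\beta^\top O_\beta',\quad r=O_\beta^\top c_\beta'.\tag{7}$$
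At $\beta=0$ we have $\Omega_{ij}=\hat B_{ij}/(\lambda_j-\lambda_i)$ and $r_i=\hat a_i/\lambda_i$. Choose $\beta_*\in(0,1)$ so that the construction is valid, and all coefficients in (7) are nonzero, on a neighbourhood of $[0,\beta_*]$.

**Step 2: the available directions.** For $S\in G$ and $Y\in\mathfrak g$, define
$$X_{S,Y}(\beta)=T_\beta\big(Z_\beta+Y-S^{-1}Z_\beta S\big)T_\beta^{-1}.$$
We claim that for each $\beta\in[0,\beta_*]$ the convex hull of these elements is $\mathfrak a$.

If not, some nonzero linear functional $\varphi$ on $\mathfrak a$ is bounded above on all $Z_\beta+Y-S^{-1}Z_\beta S$. It must vanish on $\mathfrak g$. Conjugation by $S$ composes the Hamiltonian (7) with $S$, so
$$\varphi(S^{-1}Z_\beta S)=\sum_{i<j}\varphi_{ij}(S_i,S_j)+\sum_i\varphi_i(S_i)\ge-C.$$
Here $S_i$ is the $i$th block of $S$, each $\varphi_{ij}$ is bilinear and each $\varphi_i$ is linear. Replace $S_i$ by $\sigma_iS_i$ with independent uniform signs. Multiplying by $1\pm\sigma_i\sigma_j$ or $1\pm\sigma_i$ and averaging shows that each term is bounded in absolute value.

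A linear function of $2\times2$ matrices that is bounded on $\mathrm{SL}_2(\mathbb R)$ is zero. Indeed, evaluating it on $Q\operatorname{diag}(s,1/s)Q'$, with rotations $Q,Q'$ and $s\to\infty$, shows that it vanishes on all rank-one matrices. Applying this in each argument, we find that all $\varphi_{ij}$ and $\varphi_i$ vanish identically.

Since $\Omega_{ij}\ne0$ and $r_i\ne0$, it follows that $\varphi$ vanishes on all bilinear Hamiltonians coupling two modes and on all linear Hamiltonians. Together with $\mathfrak g$ these span $\mathfrak a$, a contradiction.

**Step 3: realizing the directions.** Let $X_t\in\mathfrak a$ be the field
$$X_t(z,v)=\big(u_t(z),-(\nabla u_t)^\top v\big),$$
and put $\rho=1+2\sup_t|X_t|/\beta_*$. Fix $\bar\beta\in[0,\beta_*]$. By Step 2, there are finitely many pairs $(S,Y)$ for which the convex hull of the $X_{S,Y}(\bar\beta)$ contains the ball of radius $2\rho$ about zero.

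For each pair, Lemma 3(i) and the implicit function theorem give two words with entries in $(0,\eta_{\max})$. They have fixed lengths and depend smoothly on $(\beta,\theta)$ near $(\bar\beta,0)$. The first has product $S$ for the eigenvalues $\Gamma_\beta$. The second has product $e^{\theta Y}S^{-1}$ for the eigenvalues $\Gamma_{\beta+\theta}$.

Consider a block of $J$ steps with temperatures $\beta+1/K,\dots,\beta+J/K$, and set $\theta=J/K$. Place the first word at its start, the second at its end, and idle steps in between. The temperatures used by the two words are within $O(1/K)$ of $\beta$ and $\beta+\theta$, respectively. The block map is therefore
$$
\begin{aligned}
\Phi&=T_{\beta+\theta}\,e^{\theta Y}S^{-1}\,T_{\beta+\theta}^{-1}\,T_\beta\,S\,T_\beta^{-1}+O(1/K)\\
&=I+\theta X_{S,Y}(\beta)+O(\theta^2+\theta/J).
\end{aligned}
$$
The constants do not depend on $J$, because an idle step is exactly the identity.

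Since $\Phi$ is affine symplectic and close to $I$, its logarithm lies in $\mathfrak a$. If $\beta$ is near $\bar\beta$, $J$ is large and $\theta$ is small, then $\theta^{-1}\log\Phi$ is within $\rho$ of $X_{S,Y}(\bar\beta)$. Comparing support functions shows that the convex hull of these finitely many rescaled logarithms contains the ball of radius $\rho$.

Cover $[0,\beta_*]$ by finitely many such neighbourhoods, and then fix one sufficiently large $J$. The conclusion holds for every $\beta\in[0,\beta_*]$ and all large $K$, with uniform constants.

**Step 4: the gap.** Use $n=\lfloor\beta_*/\theta\rfloor$ consecutive blocks and make all later steps idle. Then $n\ge K/C$ and $\theta\le\delta\le2\theta/\beta_*$. Since $|\delta X_t/\theta|\le\rho$, Step 3 provides independent random block maps with $\mathbb E\log\Phi_j=\delta X_{t_j}$. Consequently,
$$\Phi_j=I+O(\delta),\qquad \mathbb E\Phi_j=I+\delta X_{t_j}+O(\delta^2).$$
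Also $\mathbb E[v\cdot(\nabla u_t)^\top v]=\operatorname{div}u_t$. So Lemma 2 applies with constant $W$ and $C_0$, and gives $\mathrm{Gap}\le C/K$. Perturb the boundary values as in Sec. 4.1, and enlarge $C$ to cover the finitely many remaining $K$. ∎

### A.5 Shifts and dilations of one function

The next lemma represents any smooth function locally through a single fixed nonlinearity. Its proof uses a localization in frequency in the style of Wiener's Tauberian theorem. Let $B_s$ be the closed ball of radius $s$ about zero.

**Lemma 4.** Let $g:\mathbb R^D\to\mathbb R$ be Lipschitz, and suppose that its spectrum contains a point $\xi^0$ with no zero coordinate. Put $r=4D+5$. For each real $f\in C^r(B_2)$ there is a signed measure $\mu$ on pairs $(a,c)\in(\mathbb R\setminus\{0\})^D\times\mathbb R^D$ such that
$$\bar f(z)=\int g(c+a\odot z)\,d\mu(a,c)$$
equals $f$ on $B_1$, and
$$\sup_{\mathbb R^D}|\bar f|+\int(1+|a|+|c|)^2\,d|\mu|\le C\|f\|_{C^r(B_2)}.$$

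*Proof.* **Step 1: an approximate plane wave.** Choose a Schwartz function $k_0$ whose Fourier transform is supported in a small ball about $\xi^0$, away from the coordinate hyperplanes, such that $g_0=k_0*g$ is not identically zero. Since $\int k_0=0$ and $g$ is Lipschitz, $g_0$ is bounded. Fix $y_*$ with $g_0(y_*)\ne0$.

Take $\phi\in C_c^\infty((-1,1)^D)$ whose integer translates sum to one. For small $\epsilon>0$, the Fourier multipliers $\phi(\cdot/\epsilon-l)$, $l\in\mathbb Z^D$, split $g_0$ into at most $C\epsilon^{-D}$ nonzero pieces. One piece, $g_1=k_1*g_0$, therefore has $|g_1(y_*)|\ge\epsilon^D/C$. Its spectrum lies in $\xi+[-\epsilon,\epsilon]^D$ for some $\xi$ with $\min_i|\xi_i|\ge1/C$. Moreover $|k_1(y)|=\epsilon^D|\check\phi(\epsilon y)|$, so $|g_1|\le C$.

Let $y_0$ maximize $|g_1(y)|/(1+\epsilon|y|)$. Comparison with $y_*$ gives
$$|g_1(y_0)|\ge\epsilon^D/C,\qquad |y_0|\le C\epsilon^{-D-1}.$$
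Define $m(y)=e^{-\mathrm i\xi\cdot y}g_1(y_0+y)/g_1(y_0)$. Then $m(0)=1$ and $\sup|m|\le C\epsilon^{-D}$, and maximality gives $|m(y)|\le1+\epsilon|y|$.

The spectrum of $m$ lies in $[-\epsilon,\epsilon]^D$. Thus $m=m*\epsilon^D\zeta(\epsilon\,\cdot)$ for a fixed Schwartz function $\zeta$ whose transform equals one near $[-1,1]^D$. Differentiating this convolution gives
$$|\partial^\alpha m(y)|\le C_\alpha\epsilon^{|\alpha|}(1+\epsilon|y|).\tag{8}$$
Finally, put $H(c)=(k_1*k_0)(y_0-c)/g_1(y_0)$. Then
$$e^{\mathrm i\xi\cdot y}m(y)=\int g(c+y)H(c)\,dc,\qquad \int(1+|c|)^2|H(c)|\,dc\le C\epsilon^{-3D-2}.\tag{9}$$

**Step 2: correcting the amplitude.** For each $\nu\in(\mathbb Z+\frac12)^D$, apply Step 1 with $\epsilon=\theta/|\nu|$, where $\theta$ is a small constant chosen below. Denote the resulting objects by $\xi_\nu,m_\nu,H_\nu$. Define $a_\nu$ by $a_\nu\odot\xi_\nu=\nu$. It has no zero coordinate, and $|a_\nu|\le C|\nu|$.

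Fix a smooth cutoff $\chi$ that equals one on $B_1$ and is supported in the interior of $B_2$. Set
$$\psi_\nu(z)=\chi(z)\big(m_\nu(a_\nu\odot z)-1\big).$$
By (8), $\|\psi_\nu\|_{C^r}\le C\theta$ uniformly in $\nu$. Expand $\psi_\nu(z)=\sum_{l\in\mathbb Z^D}\psi_{\nu,l}e^{\mathrm il\cdot z}$ on the period cube centred at zero, which contains $B_2$. Put $s=3D+4$. As $r=s+D+1$, we can fix $\theta$ so that
$$\sum_l(1+|l|)^s|\psi_{\nu,l}|\le\tfrac12\quad\text{for all }\nu.$$

On sequences with norm $\|F\|=\sum_\nu(1+|\nu|)^s|F_\nu|$, the operator
$$(\mathcal TF)_{\nu'}=\sum_\nu F_\nu\,\psi_{\nu,\nu'-\nu}$$
then has norm at most $\frac12$, because the weight is submultiplicative.

Expand $\chi f=\sum_\nu f_\nu e^{\mathrm i\nu\cdot z}$ on the same cube, by taking the Fourier series of $\chi f\,e^{-\mathrm i(z_1+\dots+z_D)/2}$. The coefficient sequence has norm at most $C\|f\|_{C^r}$, and so does $F=(I+\mathcal T)^{-1}(f_\nu)$. On $B_1$,
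$$\sum_\nu F_\nu e^{\mathrm i\nu\cdot z}m_\nu(a_\nu\odot z)=\sum_\nu F_\nu e^{\mathrm i\nu\cdot z}\big(1+\psi_\nu(z)\big)=f(z).$$

Let $\mu$ be the real part of the sum over $\nu$ of the measures $F_\nu H_\nu(c)\,dc$ placed at $a=a_\nu$. By (9), $\bar f$ is the real part of the left side on all of $\mathbb R^D$. The weighted total variation of $\mu$ is at most $C\sum_\nu|F_\nu||\nu|^{3D+4}$, and $\sup|\bar f|\le C\sum_\nu|F_\nu||\nu|^D$. Both are at most $C\|F\|$. ∎

### A.6 General posteriors

We prove Proposition 2. For $\kappa>0$ and $a,b,c\in\mathbb R^D$, define
$$\Phi_{\kappa,a,b,c}(z,v)=\big(z-\kappa\,b\odot\nabla\hat\Psi(y),\ v+\kappa\,a\odot\nabla\hat\Psi(y)\big),\qquad y=c+a\odot z+b\odot v.$$

**Step 1: these maps take boundedly many steps.** Let $N_\kappa(z,v)=(z,v+\kappa\nabla\hat\Psi(z))$. A leapfrog step with $\eta=\kappa$ and $\beta=1$ has the form $S'N_\kappa S''$ with $S',S''\in G$. By Lemma 3(ii), $S^{-1}N_\kappa S$ is therefore a composition of at most $2m_0+1$ steps for any $S\in G$.

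If $(a_i,b_i)\ne0$ for all $i$, choose $S$ whose $i$th block has first row $(a_i,b_i)$. The second column of the inverse block is $(-b_i,a_i)^\top$. Hence $S^{-1}N_\kappa S=\Phi_{\kappa,a,b,0}$.

To obtain offsets, observe that as $\epsilon\to0$,
$$\Phi_{1/\epsilon,\,0,\,\epsilon b,\,0}(z,v)=\big(z-b\odot\nabla\hat\Psi(\epsilon b\odot v),\,v\big)\longrightarrow\big(z-b\odot\nabla\hat\Psi(0),\,v\big).$$
The convergence is pointwise, with uniformly bounded Lipschitz constants. The vector $\nabla\hat\Psi(0)$ has no zero coordinate, and any $b$ can be approached by vectors with no zero coordinate. So every translation of $z$ is a limit of this kind.

If $a$ has no zero coordinate, then $\Phi_{\kappa,a,b,c}$ is the conjugate of $\Phi_{\kappa,a,b,0}$ by a translation of $z$. It is thus a volume-preserving homeomorphism. It is also a pointwise limit of uniformly Lipschitz compositions of at most $J=3(2m_0+1)$ steps.

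**Step 2: random blocks.** Let $n=\lfloor(K-1)/J\rfloor$, and let $e_i$ be the $i$th coordinate vector. Define
$$g_i(y)=\mathbb E\,\partial_i\hat\Psi(y+v_ie_i),\qquad v_i\sim\mathcal N(0,1).$$
This function is Lipschitz, and Gaussian integration by parts gives
$$\partial_ig_i(y)=\mathbb E[v_i\,\partial_i\hat\Psi(y+v_ie_i)].\tag{10}$$
The Fourier transform of $g_i$ is that of $\hat\Psi$ multiplied by $\mathrm i\xi_ie^{-\xi_i^2/2}$. This multiplier has no zero off the coordinate hyperplanes, so $g_i$ satisfies the hypothesis of Lemma 4.

Apply that lemma to the $i$th component of $u_t(R\,\cdot)$, and then replace $a$ by $a/R$. By Lemma 1, we obtain measures $\mu_{t,i}$ and a number $1\le W_0\le CR^q$ such that the field with components
$$\bar u_{t,i}(z)=\int g_i(c+a\odot z)\,d\mu_{t,i}$$
equals $u_t$ on $B_R$, and
$$\sup_{\mathbb R^D}|\bar u_t|\le W_0,\qquad \sum_i\int(1+|a|+|c|)^2\,d|\mu_{t,i}|\le W_0.$$

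For block $j$, set $t=t_j$. Independently of the other blocks, draw $(i,a,c)$ from the sub-probability measure $(1+|a|+|c|)^2\,d|\mu_{t,i}|/W_0$. Let $\sigma=\pm1$ be the sign of $\mu_{t,i}$ at that point, and take
$$\Phi_j=\Phi_{\kappa,\,a,\,-\sigma e_i,\,c},\qquad \kappa=\frac{\delta W_0}{(1+|a|+|c|)^2}.$$
With the remaining probability, let $\Phi_j$ be the identity.

**Step 3: the hypotheses of Lemma 2.** With $y=c+a\odot z-\sigma v_ie_i$, we have
$$\Delta z=\kappa\sigma\,\partial_i\hat\Psi(y)\,e_i,\qquad \Delta v=\kappa\,a\odot\nabla\hat\Psi(y).$$
Since $|\nabla\hat\Psi(y)|\le C(1+|y|)$, condition (a) holds with $W=CW_0$. Averaging gives $\mathbb E\Delta z=\delta\bar u_t(z)$, so (b) holds with $C_0=1$.

The point $y$ depends on the momentum only through $v_i$, so the other coordinates contribute zero to $\mathbb E[v\cdot\Delta v]$. By (10),
$$\mathbb E[v\cdot\Delta v]=-\delta\sum_i\int a_i\,\partial_ig_i(c+a\odot z)\,d\mu_{t,i}=-\delta\operatorname{div}\bar u_t(z).$$
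Differentiation under the integral is valid because $\partial_ig_i$ is bounded. Thus the left side of (c) is zero for $|z|<R$.

For large $K$ we have $W\le C(\log n)^q\le\sqrt n$. Lemma 2 then gives deterministic maps with gap at most $C(\log K)^q/K$.

Approximate these finitely many maps as in Step 1. The approximations have a common linear growth bound, so their gaps converge by dominated convergence. Fill the unused steps with idle ones, set $\beta_K=1$, and perturb the boundary values. Enlarging $C$ covers the remaining $K$. ∎

### A.7 The lower bound

We prove Proposition 3. The gap does not depend on $\gamma_K$, so set $\gamma_K=0$. Define
$$T_k=\frac{\mathbb E|\hat v_k|^2}{D},\qquad T_k'=\frac{\mathbb E|v_k|^2}{D}=\gamma_k^2T_k+1-\gamma_k^2,\qquad Q=\frac D2\sum_{k=1}^K(T_k'-T_k).$$
Since $v_0$ and $v_K$ are standard normal, (1) becomes
$$\mathrm{Gap}=\mathbb E[-\log\pi(z_K)]-h(p)-Q.\tag{11}$$

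A leapfrog step preserves joint entropy. For a refreshment with $\gamma_k<1$, the chain rule gives
$$h(z_k,v_k)-h(z_k,\hat v_k)=h(v_k\mid\hat v_k)-h(\hat v_k\mid z_k,v_k).$$
All these entropies are finite, by induction and finiteness of second moments. The first term on the right is the entropy of $\mathcal N(0,(1-\gamma_k^2)I)$.

The residual $\hat v_k-(\gamma_kT_k/T_k')v_k$ has second moment $DT_k(1-\gamma_k^2)/T_k'$. Its entropy bounds the second term from above, and Gaussians maximize entropy for a given second moment. Therefore
$$h(z_k,v_k)-h(z_k,\hat v_k)\ge\frac D2\log\frac{T_k'}{T_k}.$$
The left sides sum to $h(q_K)-h(p)$. Substituting into (11) gives
$$\mathrm{Gap}\ge\mathrm{KL}(q_K\|\pi)+\frac D2\sum_k\int_{T_k'}^{T_k}\Big(1-\frac1s\Big)ds.$$

The number $T_k'$ lies between $1$ and $T_k$. Each integral is thus nonnegative, and on its range
$$|1-1/s|\ge\frac{|s-T_k'|}{1+|s-T_k'|}.$$
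So the integral is at least $\phi(|T_k-T_k'|)$, where $\phi(x)=x-\log(1+x)$ is convex and increasing on $[0,\infty)$. Jensen's inequality yields
$$\mathrm{Gap}\ge\mathrm{KL}(q_K\|\pi)+\frac{DK}{2}\,\phi\Big(\frac{2|Q|}{DK}\Big).\tag{12}$$

It suffices to consider a subsequence on which $K\cdot\mathrm{Gap}$ is bounded. Along it, $\mathrm{KL}(q_K\|\pi)\to0$. Since $\pi\le Cp$, the integral $\int\pi^{1-s}$ is finite for $|s|<1$. The Donsker–Varadhan inequality gives
$$s\,\mathbb E[-\log\pi(z_K)]\le\mathrm{KL}(q_K\|\pi)+\log\int\pi^{1-s}.$$
Let $K\to\infty$, divide by $s$, and let $s\to0$ from each side. This shows that $\mathbb E[-\log\pi(z_K)]\to h(\pi)$. By (11), $Q\to h(\pi)-h(p)$. As $\phi(x)\sim x^2/2$ at zero, (12) gives the claim. ∎

### A.8 Genericity and a common refreshment parameter

**Genericity.** Whiten the prior. The normal coordinates are then positive multiples of the coordinates in an orthonormal eigenbasis $(o_i)$ of $\Lambda_0^{-1/2}M\Lambda_0^{-1/2}$. For almost every $M$ the eigenvalues are distinct. Lebesgue measure on symmetric matrices is invariant under orthogonal conjugation, so it suffices to check the other conditions for a uniformly random basis.

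Any fixed nonzero vector almost surely has no zero coordinate in such a basis. This handles the gradient. A non-quadratic function with Lipschitz gradient is not a polynomial, so its spectrum contains a nonzero point, and the same argument applies.

Now let $B$ be symmetric and not a multiple of the identity. Almost surely $o_i$ is not an eigenvector of $B$, so $Bo_i$ has a nonzero component in $o_i^\perp$. Given $o_i$, the vector $o_j$ is uniform on the unit sphere of that subspace. Hence $o_j^\top Bo_i\ne0$ almost surely for $j\ne i$.

**Proof of Corollary 1.** Before the final perturbation, our schedules have $\gamma_k\in\{0,1\}$. Fix one whose gap is as small as desired. Use $\gamma=1-1/l$ at every step. After each step that had $\gamma_k=0$, insert $l^2$ idle steps at the same temperature.

Idle steps contribute nothing to the sum in (1), and consecutive refreshments combine by multiplying their parameters. The new gap is therefore that of the old schedule with $1$ replaced by $\gamma$ and $0$ replaced by $\gamma^{l^2+1}$. By continuity it converges to the old gap as $l\to\infty$.

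Further idle steps extend the schedule to any larger length. A last perturbation makes all step sizes and temperatures positive and, in Proposition 1, makes the temperatures strictly increasing. ∎
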